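# On the solution existence of generalized variational inequalities with pointwise mixed semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract** Kien, Yao and Yen proved two existence theorems for finite-dimensional generalized variational inequalities, one for lower and one for upper semicontinuous operators. We show that the type of semicontinuity may change arbitrarily from point to point. For operators with nonempty closed convex values in $\mathbb R^n$, the Facchinei–Pang conditions give a solution provided that, at each point, the operator is lower semicontinuous, or is upper semicontinuous with a compact value. For Nemytskii operators between Lebesgue–Bochner spaces, generated by jointly measurable closed-valued multifunctions between separable Banach spaces under the usual growth condition, convexity can also be dropped at the points of lower semicontinuity. Such an operator still contains a norm-to-weak upper semicontinuous one with weakly compact convex values. Earlier selection theorems of this kind require lower semicontinuity on whole neighborhoods. We deduce existence theorems for compactly perturbed monotone variational inequalities and for differential inclusions in $\mathbb R^n$. Examples show that the hypotheses cannot be weakened in two natural ways.

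**Keywords** Generalized variational inequality · Mixed semicontinuity · Selection theorem · Nemytskii operator · Solution existence

## 1 Introduction

Existence theorems for set-valued problems usually come in pairs. Lower semicontinuous (l.s.c.) operators are handled by continuous selections, and upper semicontinuous (u.s.c.) operators by approximation or by Kakutani's theorem.

Generalized variational inequalities (GVIs) are a typical case. Given a nonempty closed convex subset $K$ of a real Banach space $X$ and a multifunction $\Phi:K\rightrightarrows X^*$, the problem $\mathrm{GVI}(K,\Phi)$ asks for $x\in K$ and $x^*\in\Phi(x)$ with
$$\langle x^*,y-x\rangle\ge0\quad\forall y\in K.$$
Its solution set is denoted by $\mathrm{SOL}(K,\Phi)$. Extending a result of Facchinei and Pang [5, Prop. 2.2.3], Kien, Yao and Yen obtained the following pair of theorems.

**Theorem 1.1** ([10, Theorem 2.1]) *Let $K\subset\mathbb R^n$ be closed and convex, and let $\Phi:K\rightrightarrows\mathbb R^n$ be l.s.c. with nonempty closed convex values. If there are an open ball $\Omega$ and a point $x^{\rm ref}\in K\cap\Omega$ such that*
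$$\inf_{x^*\in\Phi(x)}\langle x^*,x-x^{\rm ref}\rangle\ge0\quad\forall x\in K\cap\partial\Omega,\tag{1.1}$$
*then $\mathrm{GVI}(K,\Phi)$ is solvable.*

**Theorem 1.2** ([10, Theorem 2.3]) *The same conclusion holds for a u.s.c. multifunction with nonempty compact convex values, if the inequality in (1.1) is strict.*

Both kinds of semicontinuity are defined point by point. So the two theorems suggest a question: *Is it enough that at every point one of the two continuity hypotheses holds, with no restriction on which one holds where?*

Mixed hypotheses have been studied mainly for differential inclusions. Olech [14] and Himmelberg and Van Vleck [9] assume lower semicontinuity at the points with nonconvex values, but they also assume upper semicontinuity, or a closed graph, everywhere. The other standard hypothesis, found in Łojasiewicz [11], is the following.

> (N) At each point, either the value is convex and the multifunction is u.s.c. (or has closed graph) there, or the multifunction is l.s.c. *on a neighborhood* of the point.

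Under (N), Fryszkowski and Górniewicz [6] constructed u.s.c. convex-valued selections of the Nemytskii operator. Tolstonogov and Timoshin [16] did so for compact values in Banach spaces; see also Tolstonogov [15]. In fixed point theory, He and Yannelis [8] unify the two cases by assuming that suitable closed-graph selections exist locally.

Condition (N) splits the domain into an open set, where the l.s.c. theory applies, and a closed remainder. Our question allows no such splitting, since each kind of semicontinuity may fail on a dense set. To our knowledge it has not been considered before.

We answer it affirmatively. For convex values, a localization of Michael's iteration [12] suffices (Theorem 2.2). For nonconvex values, we show that every closed-valued multifunction between separable Banach spaces can be lifted to one that is l.s.c. *everywhere* (Lemma 3.1). This removes the neighborhood from (N) in the selection theorem for jointly measurable multifunctions with the usual growth (Theorem 3.2). The result cannot be recovered by applying (N) to a smaller multifunction: in Example 3.1, no submultifunction satisfies (N) on any nonempty open set.

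Section 2 treats finite-dimensional GVIs. Section 3 treats GVIs in Banach spaces, Nemytskii operators and differential inclusions.

We close this section with the definitions. All multifunctions have nonempty values. Let $M$ be a metric space and $Y$ a Banach space. Let $\tau$ be the norm topology, the weak topology or, if $Y$ is a dual space, the weak\* topology. We consider three properties of $\Phi:M\rightrightarrows Y$ at a point $x$.

- **(L)** $\Phi$ is l.s.c. at $x$: for every $y\in\Phi(x)$, $\operatorname{dist}(y,\Phi(x'))\to0$ as $x'\to x$.
- **(U)** $\Phi(x)$ is $\tau$-compact and $\Phi$ is $\tau$-u.s.c. at $x$: every $\tau$-open set containing $\Phi(x)$ contains $\Phi(x')$ for all $x'$ near $x$.
- **(C)** $\Phi(x)$ is convex, and whenever $x_m\to x$, every bounded sequence $y_m\in\Phi(x_m)$ has a subsequence converging weakly to a point of $\Phi(x)$.

Under (U), every sequence $y_m\in\Phi(x_m)$ with $x_m\to x$ has a $\tau$-cluster point in $\Phi(x)$. By the Eberlein–Šmulian theorem, (U) for the norm or weak topology therefore implies (C) when $\Phi(x)$ is convex. For $Y=\mathbb R^n$, (C) means that the value is convex and the graph is closed at $x$.

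For $\Phi:K\rightrightarrows X^*$, we write $L_<(\Phi,x^{\rm ref})$ and $L_\le(\Phi,x^{\rm ref})$ for the sets of $x\in K$ at which the infimum in (1.1) is negative and nonpositive, respectively. The operator $\Phi$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x^*\in\Phi(x)$ and $y^*\in\Phi(y)$.

We use Kakutani's theorem in the form given in [7]: a convex-valued multifunction with closed graph from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

## 2 Finite-dimensional GVIs

The next result contains Theorems 1.1 and 1.2.

**Theorem 2.1** *Let $K\subset\mathbb R^n$ be closed and convex. Let $\Phi:K\rightrightarrows\mathbb R^n$ have closed convex values and satisfy* (L) *or* (U) *at each point of $K$. Consider the statements:*

(a) *The set $L_<(\Phi,x^{\rm ref})$ is bounded for some $x^{\rm ref}\in K$.*

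(b) *Condition (1.1) holds for some bounded open set $\Omega$ and some $x^{\rm ref}\in K\cap\Omega$.*

(c) *$\mathrm{GVI}(K,\Phi)$ has a solution.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c), *and under* (b) *there is a solution in $\overline\Omega$. If some set $L_\le(\Phi,x^{\rm ref})$ is bounded, then $\mathrm{SOL}(K,\Phi)$ is nonempty and bounded. If $\Phi$ is pseudomonotone, the three statements are equivalent.*

The proof rests on a selection theorem that has no continuity hypothesis. We run Michael's successive approximations [12], performing each step only on the open set where it is possible.

**Theorem 2.2** *Let $M$ be a metric space, $Y$ a Banach space, and let $\Phi:M\rightrightarrows Y$ have closed convex values. There is a multifunction $\Psi\subset\Phi$ with nonempty closed convex values such that:*

(i) *if $\Phi$ satisfies* (L) *at $x$, then $\Psi(x)$ is a singleton and $\Psi$ is norm-u.s.c. at $x$;*

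(ii) *if $\Phi$ satisfies* (U) *at $x$, then so does $\Psi$.*

*In particular, if $\Phi$ satisfies* (L) *or* (U) *at each point, then $\Psi$ is $\tau$-u.s.c. on $M$ with $\tau$-compact convex values.*

*Proof* Put $\Phi_0=\Phi$. Suppose that $\Phi_{k-1}$ has been defined and has nonempty closed convex values. Let
$$V_{k,y}=\operatorname{int}\{x:\operatorname{dist}(y,\Phi_{k-1}(x))<1/k\},\qquad O_k=\bigcup_{y\in Y}V_{k,y}.$$
Take a locally finite partition of unity $(p_y)$ on $O_k$ subordinate to this cover, and set $f_k=\sum_y p_y\,y$. The map $f_k$ is continuous on $O_k$. By convexity of the values, $\operatorname{dist}(f_k(x),\Phi_{k-1}(x))<1/k$ there. Define
$$\Phi_k(x)=\begin{cases}\Phi_{k-1}(x)\cap\overline B(f_k(x),1/k)&\text{if }x\in O_k,\\ \Phi_{k-1}(x)&\text{otherwise,}\end{cases}\qquad \Psi(x)=\bigcap_k\Phi_k(x).$$
The sets $\Phi_k(x)$ are nonempty, closed, convex and decreasing. If $x$ lies in infinitely many $O_k$, their diameters tend to zero. Otherwise they are eventually constant. In both cases $\Psi(x)\ne\emptyset$.

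(i) Suppose that $\Phi_{k-1}$ is l.s.c. at $x$. Then $x\in O_k$. If $y\in\Phi_{k-1}(x)$ and $\|y-f_k(x)\|<1/k$, the continuity of $f_k$ gives $\operatorname{dist}(y,\Phi_k(x'))\to0$ as $x'\to x$. By convexity such points $y$ are dense in $\Phi_k(x)$, so $\Phi_k$ is l.s.c. at $x$.

By induction, a point $x$ at which $\Phi$ satisfies (L) lies in every $O_k$. Hence, for each $k$, we have $\Psi(x')\subset\overline B(f_k(x),2/k)$ for all $x'$ in a neighborhood of $x$. This proves (i).

(ii) Closed balls are $\tau$-closed, so $\Psi(x)$ is $\tau$-compact. Suppose that $W\supset\Psi(x)$ is $\tau$-open, $x_m\to x$ and $y_m\in\Psi(x_m)\setminus W$. By (U), the sequence $(y_m)$ has a $\tau$-cluster point $y\in\Phi(x)\setminus W$. If $x\in O_k$, then $x_m\in O_k$ for large $m$, and
$$\limsup_m\|y_m-f_k(x)\|\le1/k.$$
Thus $y\in\overline B(f_k(x),1/k)$ for every such $k$. It follows that $y\in\Psi(x)\subset W$, a contradiction. □

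*Proof of Theorem 2.1* If (a) holds, any open ball containing $L_<(\Phi,x^{\rm ref})$ and $x^{\rm ref}$ satisfies (b).

Assume (b), and take $\Psi\subset\Phi$ from Theorem 2.2. The rest is an argument of Leray–Schauder type. Let $B$ be a closed ball whose interior contains $\overline\Omega$. On $K'=K\cap B$ define
$$\Theta(x)=\begin{cases}\Psi(x)&\text{if }x\in\Omega,\\ \operatorname{conv}\big(\Psi(x)\cup\{x-x^{\rm ref}\}\big)&\text{if }x\in\partial\Omega,\\ \{x-x^{\rm ref}\}&\text{if }x\notin\overline\Omega.\end{cases}$$
This multifunction is u.s.c. with compact convex values, so its range lies in a closed ball $D$. Apply Kakutani's theorem on $K'\times D$ to
$$(x,x^*)\mapsto\Big(\operatorname*{argmin}_{y\in K'}\langle x^*,y\rangle\Big)\times\Theta(x).\tag{2.1}$$
We obtain $x\in K'$ and $x^*\in\Theta(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in K'$.

In particular $\langle x^*,x-x^{\rm ref}\rangle\le0$, which forces $x\in\overline\Omega$. If $x\in\partial\Omega$, write $x^*=(1-\lambda)\psi+\lambda(x-x^{\rm ref})$ with $\psi\in\Psi(x)$ and $\lambda\in[0,1]$. By (1.1), $\lambda\|x-x^{\rm ref}\|^2\le0$, so $\lambda=0$. Hence $x^*\in\Psi(x)\subset\Phi(x)$ in all cases. Since $x$ is interior to $B$ and $K$ is convex, the inequality extends from $K'$ to $K$. This proves (c).

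The remaining assertions follow as in [5, 10]. The set $L_\le(\Phi,x^{\rm ref})$ contains both $L_<(\Phi,x^{\rm ref})$ and $\mathrm{SOL}(K,\Phi)$. If $\Phi$ is pseudomonotone and $x^{\rm ref}$ is a solution, then $L_<(\Phi,x^{\rm ref})=\emptyset$. □

**Remark 2.1** The proof uses only the existence of $\Psi$. Hence Theorem 2.1 also holds for a finite sum of operators each of which satisfies its hypotheses, even if the sum is neither l.s.c. nor u.s.c. at some points.

**Example 2.1** Let $\{a_k\}$ and $\{b_k\}$, $k\ge1$, be disjoint countable dense subsets of $\mathbb R$, enumerated without repetition. Put $\varphi(s)=\sum_k2^{-k}(|s-a_k|-|a_k|)$. Let $\eta(b_k)=1-2^{-k}$, and let $\eta=1$ elsewhere. For a continuous map $f:\mathbb R^2\to\mathbb R^2$, set
$$\Phi(x)=f(x)+\partial\varphi(x_1)\times[0,\eta(x_1)].$$
Then (L) holds exactly when $x_1\notin\{a_k\}$, and (U) holds exactly when $x_1\notin\{b_k\}$. So Theorem 2.1 applies. However, on no nonempty open set is $\Phi$ l.s.c. or u.s.c., and on none does it have a continuous selection.

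By [10, Remark 2.3], lower semicontinuity in Theorem 1.1 can be replaced by the existence of a continuous selection. One might therefore try to replace (L) by the existence of a selection that is continuous at the point in question. This fails already in the plane.

**Example 2.2** For $x\in\mathbb R^2$ let
$$\Phi(x)=\begin{cases}[-1,1]\times\{x_2\}&\text{if }x_2\ne0,\\ \{(1,0)\}&\text{if }x_2=0,\ x_1\ge0,\\ \operatorname{conv}\{(-1,0),(1,x_1)\}&\text{if }x_2=0,\ x_1<0.\end{cases}$$
Put $y(x)=(-1,0)$ in the third case and $y(x)=(1,x_2)$ in the others. Then $y(x)\in\Phi(x)$, and $\operatorname{dist}(y(x),\Phi(x'))\to0$ as $x'\to x$. So for every $x$ some selection of $\Phi$ is continuous at $x$.

On $K=[-1,1]^2$ statement (a) is trivially true. Suppose that $(x,x^*)$ solves $\mathrm{GVI}(K,\Phi)$. Testing with $(x_1,0)$ gives $x_2=0$, and testing with $(x_1,\pm1)$ then gives $x_2^*=0$. Hence either $x_1\ge0$ and $x^*=(1,0)$, or $x_1<0$ and $x^*=(-1,0)$. In both cases the test point $-x^*$ violates the inequality.

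## 3 Infinite-dimensional GVIs

In infinite dimensions, (b) does not imply (c) even for continuous maps [10, Example 3.1]. We therefore consider compact perturbations of monotone operators, as they arise in obstacle problems with multivalued lower-order terms. In this setting convexity is not needed at the points of lower semicontinuity.

Let $T\subset\mathbb R^d$ have finite positive Lebesgue measure, and let $\Sigma$ be its Lebesgue $\sigma$-algebra. Let $E$ and $Y$ be separable Banach spaces, and let $1\le p,q<\infty$. For a closed-valued multifunction $F:T\times E\rightrightarrows Y$ we consider three conditions.

- **(F1)** $F$ is measurable: $\{(t,\xi):F(t,\xi)\cap W\neq\emptyset\}\in\Sigma\otimes\mathcal B(E)$ for every open $W\subset Y$.
- **(F2)** $\operatorname{dist}(0,F(t,\xi))\le a(t)+c\|\xi\|^{p/q}$ for all $(t,\xi)$, where $0\le a\in L^q(T)$ and $c\ge0$.
- **(F3)** For almost every $t$, the multifunction $F(t,\cdot)$ satisfies (L) or (C) at each point of $E$.

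The Nemytskii operator of $F$ is
$$N_F(u)=\{v\in L^q(T;Y):v(t)\in F(t,u(t))\text{ a.e.}\},\qquad u\in L^p(T;E).$$

**Theorem 3.1** *Let $K$ be a closed convex subset of a reflexive Banach space $X$. Let $A:K\to X^*$ be monotone and weak\* continuous on the intersection of $K$ with each finite-dimensional subspace. Let $\Lambda:X\to L^p(T;E)$ and $\Pi:L^q(T;Y)\to X^*$ be compact linear operators, and let $F$ satisfy* (F1)–(F3). *Then the implications* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) *of Theorem 2.1 hold for*
$$\Phi(x)=A(x)+\Pi N_F(\Lambda x).$$

We deduce this from the following selection theorem, which is our main result.

**Theorem 3.2** *Let $F$ satisfy* (F1)–(F3). *There is a norm-to-weak u.s.c. multifunction $R:L^p(T;E)\rightrightarrows L^q(T;Y)$ with nonempty weakly compact convex values such that, for every $u$, we have $R(u)\subset N_F(u)$ and*
$$\|v(t)\|\le a(t)+1+c\|u(t)\|^{p/q}\quad\text{a.e., for all }v\in R(u).\tag{3.1}$$

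The proof uses the following known results.

1. (Castaing representation, [3, Ch. III]) A closed-valued multifunction into a separable Banach space is measurable if and only if it has a sequence of measurable selections that is dense in each value.
2. (Projection theorem, [3, Theorem III.23]) The projection onto $T$ of a set in $\Sigma\otimes\mathcal B(E)$ belongs to $\Sigma$.
3. (Bressan and Colombo [2, Theorem 3]) Let $Z$ be a Banach space. A l.s.c. multifunction from a separable metric space into $L^1(T;Z)$ with nonempty closed decomposable values has a continuous selection. A set is *decomposable* if, together with $v$ and $w$, it contains $1_Sv+1_{T\setminus S}w$ for every $S\in\Sigma$.
4. (Diestel, Ruess and Schachermayer [4]) Let $(v_m)$ be bounded and uniformly integrable in $L^1(T;Y)$. If $\{v_m(t):m\ge1\}$ is relatively weakly compact for a.e. $t$, then $(v_m)$ is relatively weakly compact.

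The new ingredient is a lifting lemma. Trees of shrinking open sets are a familiar tool in selection theory (cf. [13]). Here branches are allowed to terminate, and they are weighted so that a terminated branch is close to its continuations at nearby points.

**Lemma 3.1** *Let $F:T\times E\rightrightarrows Y$ be measurable with closed values. There are a measurable multifunction $H:T\times E\rightrightarrows\ell^1$, with nonempty closed values in the unit ball, and a measurable map $g:\operatorname{gph}H\to Y$ such that:*

(i) *$H(t,\cdot)$ is l.s.c. on all of $E$ for every $t$;*

(ii) *$g(t,\xi,z)\in F(t,\xi)$ for every $z\in H(t,\xi)$;*

(iii) *if $F(t,\cdot)$ is l.s.c. at $\xi$, $z\in H(t,\xi)$, $z_m\in H(t,\xi_m)$ and $(\xi_m,z_m)\to(\xi,z)$, then $g(t,\xi_m,z_m)\to g(t,\xi,z)$.*

*Proof* **Step 1: chains.** Fix an enumerated countable base of $Y$ consisting of open balls. A *chain* of length $k\ge0$ is a sequence $\sigma=(B_1,\dots,B_k)$ of these balls with $B_1\supset\dots\supset B_k$ and $\operatorname{diam}B_i\le2^{-i}$. Write $B_\sigma=B_k$ and $B_\emptyset=Y$. A *child* of $\sigma$ is a chain obtained by appending one ball. With the convention $\operatorname{dist}(\xi,\emptyset)=\infty$, put
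$$d_\sigma(t,\xi)=\min\big\{1,\operatorname{dist}\big(\xi,\{\xi':F(t,\xi')\cap B_\sigma=\emptyset\}\big)\big\},\qquad \rho_\sigma=\sup_{\sigma'\text{ child of }\sigma}d_{\sigma'}.$$
These functions are 1-Lipschitz in $\xi$. For $0<\alpha\le1$, the set $\{t:d_\sigma(t,\xi)<\alpha\}$ is the projection of
$$\{(t,\xi'):F(t,\xi')\cap B_\sigma=\emptyset,\ \|\xi'-\xi\|<\alpha\},$$
so it is measurable. Hence $d_\sigma$ and $\rho_\sigma$ are jointly measurable. For a child $\sigma'$ of $\sigma$ we have
$$\rho_{\sigma'}\le d_{\sigma'}\le\rho_\sigma\le d_\sigma.\tag{3.2}$$

Call $\sigma$ *admissible* at $(t,\xi)$ if $d_\sigma(t,\xi)>0$, that is, if $F(t,\xi')$ meets $B_\sigma$ for all $\xi'$ in a neighborhood of $\xi$. The empty chain is always admissible. A chain $\sigma$ has an admissible child exactly when $\rho_\sigma(t,\xi)>0$.

A *branch* at $(t,\xi)$ is either an admissible chain with no admissible child, or an infinite sequence of balls all of whose finite initial segments are admissible chains. Every admissible chain has a *greedy extension* to a branch: append, for as long as possible, the first ball that gives an admissible child.

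**Step 2: definition of $H$.** Index the unit vectors $e_\sigma$ of $\ell^1$ by the nonempty chains. For a branch $\beta$ at $(t,\xi)$, write $\beta|k$ for its initial segment of length $k$, and define its *code*
$$\zeta(t,\xi,\beta)=\sum_{k}2^{-k}\rho_{\beta|(k-1)}(t,\xi)\,e_{\beta|k}.$$
The sum runs over the positive integers $k$ not exceeding the length of $\beta$. All its coefficients are positive. Thus the support of the code consists exactly of the nonempty finite initial segments of $\beta$, and the code determines $\beta$. Let $H(t,\xi)$ be the set of codes of all branches at $(t,\xi)$. It is a nonempty subset of the unit ball.

Suppose that a branch $\beta$ at $(t,\xi)$ and a branch $\beta'$ at $(t,\xi')$ have a common initial segment $\sigma$ of length $k$. Estimating the first $k$ terms by the Lipschitz property and the others by (3.2), we get
$$\|\zeta(t,\xi,\beta)-\zeta(t,\xi',\beta')\|\le\|\xi-\xi'\|+2^{-k}\big(\rho_\sigma(t,\xi)+\rho_\sigma(t,\xi')\big).\tag{3.3}$$

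**Step 3: lower semicontinuity and measurability.** Let $\beta$ be a branch at $(t,\xi)$, and let $\varepsilon>0$. There is an initial segment $\sigma$ of $\beta$, of some length $k$, with $2^{-k}\rho_\sigma(t,\xi)<\varepsilon$. Indeed, if $\beta$ is infinite, take $k$ large. If it is finite, take $\sigma=\beta$, for which $\rho_\sigma(t,\xi)=0$.

For $\xi'$ near $\xi$, the chain $\sigma$ is admissible at $(t,\xi')$. By (3.3), the code of its greedy extension at $(t,\xi')$ is within $3\varepsilon$ of $\zeta(t,\xi,\beta)$ once $\xi'$ is close enough to $\xi$. This proves (i).

Let $\zeta_\sigma(t,\xi)$ be the code of the greedy extension of $\sigma$ if $\sigma$ is admissible at $(t,\xi)$, and of the empty chain otherwise. The preceding argument with $\xi'=\xi$ shows that these codes are dense in $H(t,\xi)$. Whether the extension passes through a given chain is decided by which of countably many functions $d_{\sigma'}$ vanish. So every coordinate of $\zeta_\sigma$ is measurable. Hence each $\zeta_\sigma$ is measurable, and so is $H$.

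**Step 4: closed values.** Fix $(t,\xi)$, and let the codes of branches $\beta_m$ converge to $z$. Suppose that $\beta_m$ begins with a chain $\sigma$ of length $k$ for all large $m$. This is true for the empty chain.

If $\rho_\sigma(t,\xi)=0$, then $\beta_m=\sigma$ for large $m$, and $z\in H(t,\xi)$. Otherwise these branches are longer than $\sigma$. Two of them with different $(k+1)$st balls have codes at distance at least $2^{-k}\rho_\sigma(t,\xi)$. So the $(k+1)$st ball is eventually constant, and the argument can be repeated. If the process never stops, it produces an infinite branch $\beta$, and (3.3) gives $z=\zeta(t,\xi,\beta)$.

**Step 5: definition of $g$.** Using a Castaing representation, choose for each chain $\sigma$ a measurable selection $f_\sigma$ of $F$ such that $f_\sigma(t,\xi)\in B_\sigma$ whenever $F(t,\xi)$ meets $B_\sigma$. For $z=\zeta(t,\xi,\beta)$ put
$$g(t,\xi,z)=\lim_{k\to\infty}f_{\beta|k}(t,\xi),$$
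where $\beta|k$ means $\beta$ if $k$ exceeds its length. The sequence is eventually constant if $\beta$ is finite, and Cauchy if $\beta$ is infinite. Its limit lies in $F(t,\xi)$, which proves (ii). The limit also lies in $\overline{B_\sigma}$ for every finite initial segment $\sigma$ of $\beta$. Since $\beta|k$ is read off from the support of $z$, the map $g$ is measurable.

Finally, let $F(t,\cdot)$ be l.s.c. at $\xi$, and let $\sigma$ be admissible at $(t,\xi)$. Take $y\in F(t,\xi)\cap B_\sigma$. Appending a sufficiently small basic ball containing $y$ gives a child of $\sigma$, and this child is admissible by lower semicontinuity. So every branch at $(t,\xi)$ is infinite.

Let $z=\zeta(t,\xi,\beta)$ and $z_m$ be as in (iii), and fix $k$. The coordinate of $z$ at $\beta|k$ is positive, hence so is that of $z_m$ for large $m$. Then $g(t,\xi_m,z_m)$ and $g(t,\xi,z)$ both lie in $\overline{B_{\beta|k}}$, whose diameter is at most $2^{-k}$. This proves (iii). □

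We now select continuously from the Nemytskii operator of $H$, apply $g$, and convexify the cluster sets of the resulting discontinuous map. The idea of regularizing a partly continuous selection comes from Bressan's treatment of l.s.c. differential inclusions [1].

*Proof of Theorem 3.2* **Step 1: a single-valued selection.** Put $r(t,\xi)=a(t)+1+c\|\xi\|^{p/q}$ and
$$\widetilde F(t,\xi)=\operatorname{cl}\{y\in F(t,\xi):\|y\|<r(t,\xi)\}.$$
These sets are nonempty by (F2). If $(f_i)$ is a Castaing representation of $F$, then $\widetilde F$ meets an open set $W$ exactly where $f_i\in W$ and $\|f_i\|<r$ for some $i$. So $\widetilde F$ is measurable. Since $r(t,\cdot)$ is continuous, $\widetilde F(t,\cdot)$ is l.s.c. wherever $F(t,\cdot)$ is.

Apply Lemma 3.1 to $\widetilde F$, and let
$$\mathcal H(u)=\{z\in L^1(T;\ell^1):z(t)\in H(t,u(t))\text{ a.e.}\}.$$
These sets are nonempty, closed and decomposable. A Castaing representation of $H$ gives
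$$\operatorname{dist}(z,\mathcal H(u'))=\int_T\operatorname{dist}\big(z(t),H(t,u'(t))\big)\,dt.$$
Passing to a.e. convergent subsequences, and using Lemma 3.1(i) and dominated convergence, we see that $\mathcal H$ is l.s.c. on the separable space $L^p(T;E)$. By the Bressan–Colombo theorem it has a continuous selection $h$. Define
$$s(u)(t)=g\big(t,u(t),h(u)(t)\big).$$
Then $s(u)\in N_F(u)$ and $\|s(u)(t)\|\le r(t,u(t))$ a.e.

Fix representatives of $u$ and $s(u)$, and put
$$\Gamma_u(t)=\begin{cases}\{s(u)(t)\}&\text{if }F(t,\cdot)\text{ is l.s.c. at }u(t),\\ F(t,u(t))\cap\overline B\big(0,r(t,u(t))\big)&\text{otherwise.}\end{cases}$$
By (F3), this set is closed and convex for a.e. $t$. Hence
$$S(u)=\{v\in L^q(T;Y):v(t)\in\Gamma_u(t)\text{ a.e.}\}$$
is a closed convex subset of $N_F(u)$, and its elements satisfy the bound in (3.1). No measurability of $\Gamma_u$ is needed here.

**Step 2: if $u_m\to u$, then $v_m=s(u_m)$ has a subsequence converging weakly in $L^q(T;Y)$ to an element of $S(u)$.**

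Passing to a subsequence, we may assume that $u_m\to u$ and $h(u_m)\to h(u)$ a.e., and that the $u_m$ are dominated by a function in $L^p(T)$. The $v_m$ are then dominated by a function in $L^q(T)$. For a.e. $t$,
$$\text{every subsequence of }(v_m(t))\text{ has a subsequence converging weakly to a point of }\Gamma_u(t).\tag{3.4}$$
This follows from Lemma 3.1(iii) if $F(t,\cdot)$ is l.s.c. at $u(t)$. Otherwise it follows from (C) and the weak lower semicontinuity of the norm.

By (3.4) and the Diestel–Ruess–Schachermayer theorem, we may assume that $v_m\rightharpoonup v$ in $L^1(T;Y)$. By Mazur's theorem, every subsequence has convex combinations converging to $v$ in $L^1$, and hence in $L^q$ by domination. So no functional on $L^q(T;Y)$ strictly separates a subsequence from $v$. That is, $v_m\rightharpoonup v$ in $L^q(T;Y)$.

Choose $w_k\in\operatorname{conv}\{v_m:m\ge k\}$ with $w_k\to v$ a.e. At every $t$ where this convergence and (3.4) hold,
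$$\langle y^*,v(t)\rangle\le\limsup_m\langle y^*,v_m(t)\rangle\le\sup_{y\in\Gamma_u(t)}\langle y^*,y\rangle\quad\forall y^*\in Y^*.$$
The separation theorem gives $v\in S(u)$.

**Step 3: convexification.** Let $C(u)$ be the set of weak limits of sequences $s(u_m)$ with $u_m\to u$, and put $R(u)=\overline{\operatorname{conv}}\,C(u)$. By Step 2,
$$s(u)\in R(u)\subset S(u).$$

Given $v_k\in C(u)$, choose $u_{k,m}$ with $\|u_{k,m}-u\|\le1/(k+m)$ and $s(u_{k,m})\rightharpoonup v_k$ as $m\to\infty$. Arranged in a single sequence, the $u_{k,m}$ converge to $u$. By Step 2 and the Eberlein–Šmulian theorem, the weak closure of $\{s(u_{k,m})\}$ is weakly compact, and it contains every $v_k$. Thus $C(u)$ is relatively weakly compact. By Krein's theorem, $R(u)$ is weakly compact.

Let $W\supset R(u)$ be weakly open. Choose a closed convex weak neighborhood $V$ of zero with $R(u)+V\subset W$. The set $R(u)+V$ is convex and weakly closed, and it is a weak neighborhood of each point of $C(u)$. By Step 2, $s$ maps some open ball around $u$ into it. For $u'$ in this ball we get $C(u')\subset R(u)+V$, and therefore $R(u')\subset W$. So $R$ is norm-to-weak u.s.c. □

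*Proof of Theorem 3.1* The implication (a) $\Rightarrow$ (b) is proved as before. Assume (b), and take $R$ from Theorem 3.2. Compact linear operators are weak-to-norm continuous on bounded sets. By (3.1), $\Pi R$ is therefore norm-to-norm u.s.c. with compact convex values.

As in [10], we pass to finite-dimensional sections. Let $L\ni x^{\rm ref}$ be a finite-dimensional subspace of $X$. The boundary of $\Omega\cap L$ in $L$ lies in $\partial\Omega$. So Theorem 2.1 applies on $K\cap L$ to $A+\Pi R\Lambda$, with the functionals restricted to $L$. It gives $x_L\in K\cap L\cap\overline\Omega$ and $f_L\in\Pi R(\Lambda x_L)$ such that
$$\langle A(y)+f_L,y-x_L\rangle\ge\langle A(x_L)+f_L,y-x_L\rangle\ge0\quad\forall y\in K\cap L.$$
The first inequality is the monotonicity of $A$.

Direct the subspaces by inclusion. Along a subnet, $x_L\rightharpoonup x\in K$, and so $\Lambda x_L\to\Lambda x$. Along a further subnet, $f_L$ converges in norm to some $f\in\Pi R(\Lambda x)$. Hence $\langle A(y)+f,y-x\rangle\ge0$ for all $y\in K$. Replace $y$ by $x+\lambda(y-x)$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $\langle A(x)+f,y-x\rangle\ge0$ for all $y\in K$, with $A(x)+f\in\Phi(x)$. □

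Theorem 3.2 also removes the neighborhood from (N) in the problem for which that condition was introduced.

**Corollary 3.1** *Let $F:[0,1]\times\mathbb R^n\rightrightarrows\mathbb R^n$ have closed values and satisfy* (F1), *and let $\operatorname{dist}(0,F(t,\xi))\le a(t)(1+\|\xi\|)$ with $a\in L^1(0,1)$. Suppose that for a.e. $t$ and every $\xi$, either $F(t,\cdot)$ is l.s.c. at $\xi$, or it has closed graph at $\xi$ and $F(t,\xi)$ is convex. Then for every $\xi_0\in\mathbb R^n$ the problem*
$$u'(t)\in F(t,u(t))\ \text{ a.e.},\qquad u(0)=\xi_0,$$
*has an absolutely continuous solution on $[0,1]$.*

*Proof* Let $m$ solve $m'=a(1+m)+1$, $m(0)=\|\xi_0\|$, and let $\pi_t$ be the projection onto $\overline B(0,m(t))$. The multifunction $F(t,\pi_t\xi)$ satisfies (F1)–(F3) with $p=q=1$, $c=0$, and $a(1+m)$ in place of $a$. Let $R$ be given by Theorem 3.2. The set
$$Q=\{u:u(0)=\xi_0,\ \|u(t)-u(t')\|\le|m(t)-m(t')|\text{ for all }t,t'\}$$
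is compact and convex in $C([0,1];\mathbb R^n)$. By (3.1), the multifunction
$$u\mapsto\Big\{\xi_0+\int_0^{\,\cdot} v:\ v\in R(u)\Big\}$$
maps $Q$ into itself. It has convex values, and its graph is closed because $R$ is weakly u.s.c. with weakly compact values. A fixed point is a solution, since $\pi_tu(t)=u(t)$ for $u\in Q$. □

The next example shows that these results are not consequences of the theory based on (N).

**Example 3.1** Identify $\mathbb R^2$ with $\mathbb C$, and let $D=\{a_j:j\ge1\}$ be a dense set of distinct points. For $\xi\in D$ let $F(\xi)$ be the closed unit disc. For $\xi\notin D$ let
$$F(\xi)=\Big\{\sum_{j\ge1}4^{-j}\omega_j:\ \omega_j^2=\frac{\xi-a_j}{|\xi-a_j|}\text{ for all }j\Big\}.$$
All values lie in the unit disc, so (C) holds on $D$. At a point outside $D$, each square root has a continuous local branch and the tails of the series are uniformly small, so (L) holds. As $D$ is countable, $F$ is measurable. Thus (F1)–(F3) hold.

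We claim that *no multifunction $G\subset F$ satisfies* (N) *on a nonempty open set.* For fixed $\xi\notin D$, two choices of roots that first differ at index $j$ give sums at distance at least $\frac43\,4^{-j}$. Hence the sum determines the roots, and $F(\xi)$ is a Cantor set.

First, $G$ is not l.s.c. at any $a_k$. Otherwise there is a point $y$ with $\operatorname{dist}(y,F(\xi))\to0$ as $\xi\to a_k$. Let $P$ be the Cantor set of sums $\sum_{j\ne k}4^{-j}\omega_j$ with $\omega_j^2=(a_k-a_j)/|a_k-a_j|$. Given $\omega$ with $|\omega|=1$, let $\xi\notin D$ tend to $a_k$ with limiting direction $\omega^2$. A diagonal argument shows that one of the points $y\pm4^{-k}\omega$ lies in $P$. So the closed set $\{\omega:|\omega|=1,\ y+4^{-k}\omega\in P\}$ and its negative cover the unit circle. This set must then contain an arc, which is impossible because $P$ is totally disconnected.

Since $D$ is dense, (N) would now force $G$ to have convex values and closed graph throughout the open set. Take a circle in this set that is centered at some $a_k$ and avoids $D$. On the circle $G$ is single-valued and continuous. The map
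$$(\xi,(\omega_j)_j)\mapsto\Big(\xi,\sum_j4^{-j}\omega_j\Big)$$
is a continuous injection on the compact set of all choices of roots over the circle, so its inverse is continuous. Thus $G$ yields a continuous square root of $(\xi-a_k)/|\xi-a_k|$ on the circle, which does not exist. The claim follows.

Nevertheless, Corollary 3.1 applies to $F$, and so does Theorem 3.1. For instance, let $T$ be bounded and open, $X=H_0^1(T;\mathbb R^2)$ and $A=-\Delta$. Let $\Lambda$ be the embedding into $L^2(T;\mathbb R^2)$, and let $\Pi=\Lambda^*$. Statement (a) holds because $A$ is strongly monotone and $F$ is bounded. Hence $\mathrm{GVI}(K,A+\Lambda^*N_F\Lambda)$ is solvable for every nonempty closed convex $K\subset X$.

**Remark 3.1** In Corollary 3.1, as in Theorem 2.1, (L) cannot be replaced by the existence of a selection continuous at the point. Take $\Phi$ from Example 2.2, and suppose that $u'\in-\Phi(u)$ and $u(0)=0$. Then $(u_2^2)'\le0$, so $u_2\equiv0$. Consequently, almost everywhere, $u_1'=-1$ where $u_1\ge0$ and $u_1'=1$ where $u_1<0$. This gives $(u_1^2)'\le0$, so $u_1\equiv0$, which contradicts $|u_1'|=1$.

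On compact sets, Theorem 2.2 gives existence results with no structural assumption on the operator.

**Theorem 3.3** *Let $K$ be a nonempty norm-compact convex subset of a Banach space $X$.*

(i) *If $\Phi:K\rightrightarrows K$ has closed convex values and is, at each point, l.s.c. or norm-u.s.c., then $\Phi$ has a fixed point.*

(ii) *If $\Phi:K\rightrightarrows X^*$ has closed convex values and satisfies, at each point,* (L) *or* (U) *with $\tau$ the weak\* topology, then $\mathrm{GVI}(K,\Phi)$ has a solution.*

*Proof* Take $\Psi\subset\Phi$ from Theorem 2.2. For (i), apply Kakutani's theorem to $\Psi$. For (ii), the set $\Psi(K)$ is weak\* compact, so it lies in a closed ball $D$. Give $D$ the weak\* topology. The pairing is jointly continuous on $K\times D$, so Kakutani's theorem applies to (2.1) with $K'=K$ and $\Theta=\Psi$. □

In part (ii), upper semicontinuity refers to the weak\* topology, which is the topology placed on $X^*$ in [10], while (L) refers to the norm. Our last example shows that (L) cannot be replaced by weak\* lower semicontinuity.

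**Example 3.2** Let $K=\{x\in\ell^2:|x_i|\le2^{-i}\text{ for all }i\}$. For every $x\in K$, the span of $K-x$ contains the linearly independent vectors $(\lambda^i)_{i\ge1}$, $0<\lambda\le1/2$. Well-order $K$ so that each point has fewer than continuum many predecessors. By transfinite induction, choose $d(x)\in K-x$ so that the family $(d(x))_{x\in K}$ is linearly independent. Put
$$\Phi(x)=\{x^*\in\ell^2:\langle x^*,d(x)\rangle=-1\}.$$
The values are closed and convex. Testing with $y=x+d(x)$ shows that $\mathrm{GVI}(K,\Phi)$ has no solution.

Every nonempty weakly open set $W$ contains a translate of $L^\perp$ for some finite-dimensional subspace $L$. The hyperplane $\Phi(x)$ meets this translate whenever $d(x)\notin L$. By linear independence, the set $\{x:\Phi(x)\cap W=\emptyset\}$ is therefore finite, hence closed. So $\Phi$ is weak\* lower semicontinuous at every point of $K$.
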